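# Exact Posterior Sampling for Poisson Hierarchical Indian Buffet Processes at a Cost Polylogarithmic in the Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** James, Lee and Pandey describe the posterior of the Poisson Hierarchical Indian Buffet Process (PHIBP) through latent partitions of the observed counts. The law of these partitions is given up to proportionality, and inference uses a Markov chain. We prove that the posterior can be sampled exactly, at an expected cost per species that is nearly linear in the number of groups and polynomial in the *logarithm* of the counts. The likelihood can be evaluated at the same cost, and the complete latent array can be produced at polylogarithmic cost per entry. The results hold for completely monotone Lévy densities under a tail condition, and are uniform over the generalized gamma family. For unrestricted Lévy densities no such sampler exists unless NP ⊆ BPP.

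## 1. Introduction

Sequencing studies summarize very many reads in a comparatively small table of counts, indexed by species and by group. A count of one million takes twenty bits to store. Hierarchical species sampling models, however, explain that count by a latent partition of one million objects, and the usual algorithms pay for the objects. We ask whether exact posterior inference is possible at a cost governed by the size of the table.

We study this question for the PHIBP of James, Lee and Pandey [1], which builds on [2, 3, 4] and is developed further in [5, 6]. Their Theorem 3.1 generates the counts by adding up latent subspecies (OTU) counts. Their Theorem 4.1 describes the posterior by conditioning these latent counts on their totals. The conditional law couples all the groups, and [1] explores it with a Gibbs sampler. Updating a cell with count $n$ involves $n$ generalized Stirling numbers, and no mixing bound is given.

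Our main result, Theorem 4.1 below, strengthens this description to an exact sampler. For a species with total count $n$ in $J$ groups, the posterior abundance rates are drawn with

$$J\cdot\mathrm{poly}(\log n+\log J+\text{size of the parameters}+\text{digits requested})$$

expected bit operations. The same bound holds for the numbers of latent OTUs and for the likelihood. Expanding the formulas of [1] by dynamic programming gives a sampler that is polynomial in $n$, so the gain is the passage from $n$ to $\log n$.

The closest exact samplers known to us concern normalized hierarchies, which we do not treat. Bacallado, Favaro, Power and Trippa [7] use coupling from the past for the hierarchical Pitman–Yor process and assess its running time by simulation. Catalano and Del Sole [8] remove the latent tables and give an exact algorithm for the gamma–gamma model, intended for moderately large samples. Like them, we separate the groups by conditioning on the global rate. Neither work gives a bound polylogarithmic in the counts.

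Several ingredients of our proof are classical. These are the saddle point method [9], inversion with random bits drawn on demand [10, 11], sampling from polynomial approximations [12], recursive splitting [13] and the idea behind Post–Widder inversion [14]. Boyarchenko and Levendorskiĭ [15] use contour deformation to evaluate distributions with completely monotone Lévy densities efficiently. Our main additional step is an estimate on one fixed contour that is uniform in the Lévy density, the count and a complex global rate. It gives a short description of each group's entire log likelihood function, including its extreme tails. These descriptions can then be added across groups.

Section 2 describes the model and the meaning of cost. Sections 3 and 4 treat the marginal and posterior distributions, and Section 5 gives the hardness result. Proofs are in the Appendix. We write $[n]$ for $\{1,\dots,n\}$, and $[z^n]$ for coefficient extraction.

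## 2. Hierarchical Counts and the Cost of Inference

### 2.1. Global and local abundance

Let $F_0$ be a non-atomic probability measure, and let $\tau_0,\dots,\tau_J$ be Lévy densities on $(0,\infty)$. The PHIBP is the hierarchy of completely random measures and Poisson processes

$$B_0\sim\mathrm{CRM}(\tau_0,F_0),\qquad B_j\mid B_0\overset{ind}\sim\mathrm{CRM}(\tau_j,B_0),\qquad Z^{(i)}_j\mid B_j\overset{ind}\sim\mathrm{PoiP}(\gamma_{i,j}B_j).$$

A species with global rate $\lambda$ has a local rate in group $j$ distributed as $\sigma_j(\lambda)$, where $\sigma_j$ is the subordinator with Lévy density $\tau_j$. The posterior depends on the samples only through their sums within groups. Put $\gamma_j=\sum_i\gamma_{i,j}$ and

$$\psi_j(\gamma)=\int_0^\infty(1-e^{-\gamma s})\tau_j(s)\,ds,\qquad \psi_j^{(m)}(\gamma)=\int_0^\infty s^me^{-\gamma s}\tau_j(s)\,ds,\qquad \kappa=\sum_{j=1}^J\psi_j(\gamma_j).$$

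### 2.2. The class of priors

Time is measured in bit operations. The *size* of a rational number is the number of bits in its numerator and denominator. Fix an integer $L\ge2$. A function is *evaluable* if its value at a rational argument of size at most $d$ can be computed within $2^{-d}$ in time $\mathrm{poly}(L+d)$.

A Lévy density $\tau(s)=e^{-\zeta s}\rho(s)$ with Laplace exponent $\psi$ is *admissible* if:

- **(A1)** $\rho$ is completely monotone, and $\zeta\ge0$ is rational of size at most $L$;
- **(A2)** $\rho(s)\ge(2+s)^{-L}$ for all $s>0$, and $\psi(1)\le2^L$;
- **(A3)** $\rho$ is evaluable on $(0,\infty)$, and the analytic continuation of $\psi$ is evaluable on $\mathbb C\setminus(-\infty,-\zeta]$.

Except in Section 5, we assume that $\tau_0,\dots,\tau_J$ are admissible, that the $\gamma_j$ are positive rationals of size at most $L$, and that $J\le2^L$. The polynomials in our theorems depend only on the polynomial in (A3), which is common to all the densities.

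The assumptions persist when $L$ is increased. We often apply a statement with $\mathrm{poly}(L+d)$ in place of $L$.

### 2.3. The meaning of exact sampling

Our algorithms read binary digits of independent uniform variables. A random vector is *drawn exactly at cost $T$* if some function of these uniforms has exactly the required law and, for every $d$, the algorithm returns its coordinates within $2^{-d}$ in expected time $T\,\mathrm{poly}(L+d)$. In particular, integer coordinates are returned without error.

## 3. The PHIBP and its Generating Functions

### 3.1. Known distributional results

We first recall what we need from [1], omitting the species index.

**Proposition 3.1** ([1, Theorems 3.1 and 4.1, Propositions 3.2 and 4.2]). *The number $\varphi$ of observed species is $\mathrm{Poisson}(\psi_0(\kappa))$. The observed species carry independent copies of the following variables.*

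1. *The global rate $H$, the OTU numbers $X_j$ and the OTU counts $C_{j,k}\ge1$ have joint law*
$$\frac{e^{-\kappa\lambda}\tau_0(\lambda)\,d\lambda}{\psi_0(\kappa)}\prod_{j=1}^J\frac{\lambda^{x_j}}{x_j!}\prod_{k=1}^{x_j}\frac{\gamma_j^{m_{j,k}}\psi_j^{(m_{j,k})}(\gamma_j)}{m_{j,k}!},\qquad \sum_jx_j\ge1.\tag{3.1}$$
*The observed counts are $N_j=\sum_{k\le X_j}C_{j,k}$.*

2. *Given these variables, the OTU rates $S_{j,k}$ and the unobserved masses $\hat\sigma_j$ are independent. The density of $S_{j,k}$ is proportional to $s^{C_{j,k}}e^{-\gamma_js}\tau_j(s)$, and $\hat\sigma_j$ has Laplace transform $e^{-H[\psi_j(\gamma_j+t)-\psi_j(\gamma_j)]}$.*

3. *The local rates are $\tilde\sigma_j=\hat\sigma_j+\sum_kS_{j,k}$. Given $H=\lambda$ and $(N_j)=(n_j)$, they are independent, with laws proportional to $t^{n_j}e^{-\gamma_jt}\,\mathbb P(\sigma_j(\lambda)\in dt)$.*

*A posteriori, $(B_0,\dots,B_J)$ is the sum of two independent parts. One is a hierarchy with Lévy densities $e^{-\kappa\lambda}\tau_0(\lambda)$ and $e^{-\gamma_js}\tau_j(s)$. The other puts weights $(H,\tilde\sigma_1,\dots,\tilde\sigma_J)$, conditioned on the counts, at each observed species.*

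The first part does not depend on the counts. The inferential work therefore lies in the second.

### 3.2. A class of generating functions

Call a number *moderate* if it lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$ and can be computed within $2^{-d}$ in time $\mathrm{poly}(L+d)$. For an admissible $\tau$ and a moderate $\gamma$, set

$$c=(\gamma+\zeta)\psi^{(1)}(\gamma),\qquad a_m=\frac{(\gamma+\zeta)^m\psi^{(m)}(\gamma)}{m!\,c},\qquad f(z)=\sum_{m\ge1}a_mz^m=\frac{\psi(\gamma)-\psi(\gamma-(\gamma+\zeta)z)}{c}.\tag{3.2}$$

Call a series $f(z)=\sum_{m\ge1}a_mz^m$ *regular* if

$$f(z)=\int_{[0,1]}\frac{z}{1-pz}\,\nu(dp)\tag{3.3}$$

for a probability measure $\nu$, if $a_m\ge(2m)^{-\mathrm{poly}(L)}$ for all $m$, and if $f$ is evaluable on $\mathbb C\setminus[1,\infty)$. Then $1=a_1\ge a_2\ge\cdots$.

**Proposition 3.2.**

1. *The series (3.2) is regular, and $c$, $\psi(\gamma)$ and $\psi^{(1)}(\gamma)$ are moderate.*
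2. *If $f$ is regular, then so is $g(z)=a_2^{-1}\log(f(z)/z)$.*

The distributions of interest are built from

$$P_n(y)=[z^n]e^{yf(z)}\qquad\text{and}\qquad A(n,x)=[z^n]f(z)^x=[z^{n-x}]e^{a_2xg(z)}.\tag{3.4}$$

By item 2, a result about $P_n(y)$ for all regular series also applies to $A(n,x)$. This lets us treat abundance rates and latent partitions by one argument.

### 3.3. A uniform saddle point representation

Let $\mathcal C$ be the closed polygon, symmetric about the real axis and oriented counterclockwise, whose upper half has vertices

$$0,\qquad \tfrac12+i,\qquad \tfrac12+2i,\qquad -3+2i,\qquad -3.$$

For $u,y>0$ and $w\in\mathcal C$, put $r=u/(1+u)$ and

$$\mu(u)=rf'(r),\qquad h(u,w)=f(r(1+w))-f(r)-\mu(u)\log(1+w),$$

$$\Lambda(y,u)=y\,[f(r)-\mu(u)\log r],\qquad G(y,u)=\frac1{2\pi i}\int_{\mathcal C}e^{yh(u,w)}\frac{dw}{1+w}.$$

The logarithm is the principal one, continued separately along each half of $\mathcal C$ at $w=-3$.

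**Proposition 3.3.** *There is an absolute constant $\delta>0$ with the following properties. Let $f$ have the form (3.3), where now $\nu$ has total mass at most $2$ and $\nu(\{1\})\ge\varepsilon>0$. Let $u_0,y_0>0$.*

1. *On $(0,\infty)$ we have $\mu'\ge\varepsilon$ and $\varepsilon u(1+u)\le\mu(u)\le2u(1+u)$. The inverse of $\mu$ extends analytically to the disc $|v-\mu(u_0)|<\delta u_0\mu'(u_0)/2$, and maps it into $|u/u_0-1|<\delta$.*

2. *Let $w_0\in\mathcal C\setminus\{0\}$. On the set where $u/u_0$, $w/w_0$ and $y/y_0$ are all within $\delta$ of $1$, the function $h$ extends analytically and $\mathrm{Re}\,[yh(u,w)]\le0$. Hence $G$ is analytic for these $(y,u)$ and is bounded there by an absolute constant.*

3. *If $y,u>0$ and $n=y\mu(u)$ is an integer, then $P_n(y)=e^{\Lambda(y,u)}G(y,u)$ and*
$$\frac1{4n}\Big(1+\frac{n}{y\varepsilon r^{t}}\Big)^{-1}\le G(y,u)\le1,\qquad t=30(1+u)\sqrt{2\log(4n)}.$$

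To state the computational consequence, let $I$ be a compact interval with rational endpoints of size $\mathrm{poly}(L)$, and let $D\subset I$. A function $F$ is *$T$-tame on $D$* if, for every $d$, one can compute in time $T\,\mathrm{poly}(L+d)$ a piecewise polynomial on $I$ that is within $2^{-d}$ of $F$ on $D$. The degrees, and the sizes of the rational coefficients and breakpoints, must be at most $\mathrm{poly}(L+d)$. *Tame* means $1$-tame.

**Proposition 3.4.** *Let $f$ be regular and $b$ moderate. Let $y(\xi)>0$ and $n(\xi)\ge0$ be affine functions on $I$ with rational coefficients of size $\mathrm{poly}(L)$. Then*
$$\xi\longmapsto\log P_{n(\xi)}(b\,y(\xi))$$
*is tame on $\{\xi\in I:n(\xi)\in\mathbb Z\}$. In particular, on the integers $1\le x\le n\le2^{\mathrm{poly}(L)}$, the function $\log A(n,x)$ is tame in either argument when the other is fixed.*

### 3.4. Exact sampling of the marginal distribution

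The scheme of [1, Theorem 3.1] generates one variable for each latent OTU. Proposition 3.4 allows the totals to be generated directly.

**Theorem 3.1.** *Suppose $\zeta_0,\dots,\zeta_J>0$. Then the vector $(X_j,N_j;\ j\in[J])$ with law determined by (3.1) can be drawn exactly at cost $J$.*

The condition $\zeta_j>0$ keeps the expected length of the output polynomial in $L$. It is not needed for the posterior.

## 4. The Posterior Distribution

Fix a species with counts $\mathbf n=(n_1,\dots,n_J)$, where $1\le\sum_jn_j\le2^L$. A subscript $j$ on the quantities in (3.2) and (3.4) means that they are formed from $(\tau_j,\gamma_j)$. Put

$$\beta_j=\frac{\gamma_j}{\gamma_j+\zeta_j},\qquad Q(\lambda)=\prod_{j=1}^JP_{j,n_j}(c_j\lambda).$$

Since $\gamma_j^m\psi_j^{(m)}(\gamma_j)/m!=c_ja_{j,m}\beta_j^m$, summing (3.1) gives

$$\mathbb P(\mathbf N=\mathbf n,\ H\in d\lambda)=\frac{\prod_j\beta_j^{n_j}}{\psi_0(\kappa)}\,Q(\lambda)e^{-\kappa\lambda}\tau_0(\lambda)\,d\lambda.\tag{4.1}$$

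Given $\mathbf N=\mathbf n$ and $H=\lambda$, the groups are independent. If $n_j=0$ then $X_j=0$. Otherwise, under this conditioning,

$$\mathbb P(X_j=x)\propto\frac{(c_j\lambda)^x}{x!}A_j(n_j,x),\qquad \mathbb P(C_{j,k}=m_k,\ k\in[x]\mid X_j=x)=\frac{\prod_ka_{j,m_k}}{A_j(n_j,x)},\tag{4.2}$$

for $x\in[n_j]$ and $\sum_km_k=n_j$. These are the finite Gibbs laws of [1, Proposition 4.1].

### 4.1. Exact sampling of the posterior

We can now state the main result.

**Theorem 4.1.** *Let $\tau_0,\dots,\tau_J$ be admissible. Conditionally on $\mathbf N=\mathbf n$:*

1. *The abundance rates $(H,\tilde\sigma_1,\dots,\tilde\sigma_J)$ can be drawn exactly at cost $J$.*
2. *The vector $(H,X_1,\dots,X_J,\hat\sigma_1,\dots,\hat\sigma_J)$ can be drawn exactly at cost $J$.*
3. *The complete array $(H,X_j,\hat\sigma_j,C_{j,k},S_{j,k};\ j\in[J],\ k\in[X_j])$ can be drawn exactly at cost $J+\mathbb E[\sum_jX_j\mid\mathbf N=\mathbf n]$.*

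*Moreover, $\log\mathbb P(\mathbf N=\mathbf n)$ can be computed within $2^{-d}$ by a deterministic algorithm in time $J\,\mathrm{poly}(L+d)$.*

**Remark 4.1.** In each item the cost has the order of the expected number of coordinates to be written. The sampling bounds are therefore optimal up to the factor $\mathrm{poly}(L+d)$. We have not optimized its degree or implemented the algorithms, and we make no claim about their speed for small counts.

### 4.2. Special cases and Stirling numbers

Consider the generalized gamma densities

$$\tau(s)=\frac{\theta}{\Gamma(1-\alpha)}s^{-1-\alpha}e^{-\zeta s},\qquad \psi(w)=\frac\theta\alpha\big[(\zeta+w)^\alpha-\zeta^\alpha\big],\qquad -1\le\alpha<1.$$

Here $\theta>0$ and $\zeta\ge0$, with $\zeta>0$ if $\alpha\le0$. At $\alpha=0$ the exponent is $\theta\log(1+w/\zeta)$.

If the parameters are rationals of size at most $L$, then $\tau$ is admissible with $O(L)$ in place of $L$. Indeed, $s^{-1-\alpha}$ is completely monotone and at least $(2+s)^{-2}$, we have $1/\Gamma(1-\alpha)\ge(1-\alpha)/2$, and the remaining conditions follow from the displayed formulas.

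Theorem 4.1 thus holds with one absolute polynomial for all gamma, stable and generalized gamma hierarchies. The parameters may differ between groups, and the indices may be close to $0$ or $1$. The sum of two admissible densities is also admissible, again with $O(L)$ in place of $L$.

In this family $f(z)=[1-(1-z)^\alpha]/\alpha$, or $-\log(1-z)$ at $\alpha=0$, and $A(n,x)=x!\,S_\alpha(n,x)/n!$. Proposition 3.4 therefore describes a whole row of generalized Stirling numbers, to relative error $2^{-d}$, in $\mathrm{poly}(L+d)$ time and space.

### 4.3. Interpretation for microbiome data

The observed species are independent a posteriori. All rates for a table with $\varphi\le2^L$ species are therefore drawn at cost $\varphi J$, the number of cells, with zero counts included. The Shannon and Bray–Curtis indices of [1] are functions of these rates. For fixed hyperparameters, independent posterior draws of those indices thus need no Markov chain.

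The likelihood of the table, with its species in random order, is

$$\frac{e^{-\psi_0(\kappa)}}{\varphi!}\prod_{l=1}^{\varphi}\psi_0(\kappa)\,\mathbb P(\mathbf N=\mathbf n_l).$$

Its logarithm can be computed at the same cost. Hyperparameters can therefore be compared or updated with all latent variables integrated out.

## 5. Limits to Extensions

Proposition 3.1 holds for arbitrary Lévy densities. The next result shows that Theorem 4.1 needs some restriction on them, even for one group and a coarse approximation.

**Proposition 5.1.** *Let $J=1$, $\gamma_1=1$ and $\tau_0(\lambda)=\lambda^{-1}e^{-\lambda}$. Consider inputs consisting of a positive integer $n$, written in binary, and a nonzero, compactly supported step function $\tau_1\ge0$ with rational breakpoints and heights. Suppose an algorithm running in expected polynomial time returns a number whose distribution function is uniformly within $1/10$ of that of $H$ given $N_1=n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

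## Appendix A. Proofs and Discussions

Below, poly without an argument means $\mathrm{poly}(L+d)$. Very large or very small positive quantities are stored through their logarithms.

### A.1. Numerical tools

We use two standard facts. Elementary functions and $\log\Gamma$ can be evaluated to prescribed precision in polynomial time [16, Chapter 4]. The real roots of a rational polynomial can be separated by rational points, and approximated, in polynomial time [17, Chapter 10].

Given a nonconstant polynomial $p$ and rational levels $v_i$, apply the second fact to $\prod_i(p-v_i)$. This cuts an interval, in polynomial time, into subintervals on each of which $p$ takes at most one of the values $v_i$. We call this *cutting at the levels $v_i$*. A constant polynomial needs no cuts.

**Lemma A.1.**

1. *Suppose $F$ is evaluable on $I$, and is analytic and bounded by $2^{\mathrm{poly}(L)}$ on the closed disc of radius $2|I|$ about the midpoint of $I$. Then $F$ is tame on $I$. Complex values are allowed.*
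2. *If $F$ is tame and at least $2^{-\mathrm{poly}(L)}$ on $D$, then $\log F$ is tame on $D$.*
3. *A sum of $J$ tame functions is $J$-tame.*
4. *Let $F$ be real and $T$-tame on $D$, with $\log T\le\mathrm{poly}(L)$. Suppose $D$ is $I$ with Lebesgue measure, or $I\cap\mathbb Z$ with counting measure. Let $I'$ be an interval with endpoints of size at most $d$, such that $D\cap I'$ has positive measure. Then $\log\int_{D\cap I'}e^F$ can be computed within $2^{-d}$ in time $T\,\mathrm{poly}$.*

*Proof.* 1. Interpolate at $k+1$ equally spaced points of $I$. Each node is within $|I|$ of every point of $I$, and at least $3|I|/2$ from the boundary circle. Hermite's remainder formula bounds the error by $2^{\mathrm{poly}(L)}(2/3)^k$, so $k=\mathrm{poly}$ suffices. The Lagrange basis polynomials are bounded by $k^k$ on $I$. Hence the values at the nodes are needed to only polynomially many digits.

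2. Let $F_-$ be the lower bound. Approximate $F$ within $2^{-d-3}F_-$, and consider one polynomial piece $p$. Its size gives a bound $|p|\le2^{\mathrm{poly}}$. Cut at the levels $1.1^iF_-/4$, $i\ge0$, continued beyond twice this bound.

On a subinterval that meets $D$, the polynomial $p$ is positive and varies by a factor at most $1.21$. If $\xi_0$ is the midpoint, use $\log p(\xi_0)$ plus $O(d)$ terms of the logarithmic series in $p/p(\xi_0)-1$. Apply this rule whenever $p(\xi_0)>0$, and use $0$ otherwise. The output on subintervals that miss $D$ is irrelevant.

3. Approximate each summand within $2^{-d-1}/J$, and round all coefficients to a common denominator $2^{\mathrm{poly}}$. Sort the $J\,\mathrm{poly}$ breakpoints and sweep from left to right. At each breakpoint, update the running sum by subtracting one polynomial and adding another.

4. It suffices to integrate $e^p$ with small relative error over each piece of positive measure. From the endpoints and the roots of $p'$, find a rational $p^*$ within $1$ of the supremum of $p$ over the points of $D$ in the piece. The integral is at least $e^{p^*}2^{-\mathrm{poly}}$. For counting measure this is immediate. For Lebesgue measure it holds because the piece has length at least $2^{-\mathrm{poly}}$ and $|p'|\le2^{\mathrm{poly}}$.

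Cut at the levels $p^*+3,p^*+2,\dots,p^*-K$. Keep the subintervals whose midpoint value $p(\xi_0)$ lies in $[p^*-K+2,p^*+2]$. Those with a larger value miss $D$. On those with a smaller value we have $p<p^*-K+3$, so they are negligible for a suitable $K=\mathrm{poly}$.

On each retained subinterval $|p-p(\xi_0)|\le2$. Replace $e^{p-p(\xi_0)}$ by $O(d)$ terms of the exponential series. Integrate the resulting polynomial exactly, or sum it exactly using Bernoulli polynomials. ∎

Item 1, applied on intervals $[s,5s/4]$, shows that $\log$ and $\log\Gamma$ are tame on $[2^{-\mathrm{poly}(L)},2^{\mathrm{poly}(L)}]$.

Call a distribution function $\Phi$ of a law on $[0,\infty)$ *$T$-accessible* if two conditions hold for every $d$. First, $\Phi(2^{\mathrm{poly}(L+d)})\ge1-2^{-d}$. Second, a deterministic algorithm, given a rational $t$, returns in time $T\,\mathrm{poly}(L+d+\mathrm{size}(t))$ a rational $\Phi_d(t)$ with

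$$\Phi(t-2^{-d})-2^{-d}\le\Phi_d(t)\le\Phi(t+2^{-d})+2^{-d}.$$

By Lemma A.1(4), a law on a range of integers is $T$-accessible if its log weights are $T$-tame. If the range is infinite and the mean is at most $2^{\mathrm{poly}(L)}$, Markov's inequality lets us truncate it at $2^{\mathrm{poly}}$ first.

**Lemma A.2.** *A $T$-accessible law can be drawn exactly at cost $T$. More precisely, $d$ digits are obtained in a random number $M$ of stages, where stage $i$ takes time at most $T\,\mathrm{poly}(L+d+i)$ and $\mathbb P(M>i)\le7\cdot2^{-i}$.*

*Proof.* Let $U$ be uniform and $V=\inf\{t:\Phi(t)\ge U\}$. At stage $i$, choose an integer $R=2^{\mathrm{poly}(L+i)}$ with $\Phi(R)\ge1-2^{-i}$. Consider the grid of mesh $2^{-d-2}$ on $[-1,R+1]$, and let $K$ be its number of points. Put $l=i+\lceil\log_2K\rceil$ and $\eta=2^{-l}$, and let $\tilde U$ consist of the first $l$ digits of $U$.

Call a grid point $t$ *low* if $\Phi_l(t)<\tilde U-2\eta$, and *high* if $\Phi_l(t)>\tilde U+2\eta$. A low point satisfies $V>t-\eta$, and a high point satisfies $V\le t+\eta$. Suppose the left endpoint is low, the right endpoint is high, and each queried point is low or high. Then bisection finds adjacent low and high points in $O(\log K)$ queries, which locates $V$ within $2^{-d}$. Otherwise we pass to the next stage.

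The probability that some grid point is neither low nor high is at most $6\eta K\le6\cdot2^{-i}$. The left endpoint cannot be high. The right endpoint is low only if $V>R$, which has probability at most $2^{-i}$. ∎

### A.2. Results in Section 3

*Proof of Proposition 3.2.* 1. Write $\tilde\gamma=\gamma+\zeta$. By Bernstein's theorem, $\rho(s)=\int_{[0,\infty)}e^{-sx}\,U(dx)$ for a measure $U$. Hence

$$ca_m=\int\frac{\tilde\gamma^m}{(\tilde\gamma+x)^{m+1}}\,U(dx).$$

The substitution $p=\tilde\gamma/(\tilde\gamma+x)$ gives $a_m=\int p^{m-1}\nu(dp)$, where $\nu$ has mass $a_1=1$. This is (3.3).

Let $G_{m+1}$ be a $\mathrm{Gamma}(m+1,1)$ variable. Convexity of $\rho$ gives

$$ca_m=\tilde\gamma^{-1}\,\mathbb E\rho(G_{m+1}/\tilde\gamma)\ge\tilde\gamma^{-1}\rho\big((m+1)/\tilde\gamma\big).$$

Concavity of $\psi$ gives $\gamma\psi^{(1)}(\gamma)\le\psi(\gamma)\le\max(1,\gamma)\psi(1)$. Together with (A2), these inequalities give all the required bounds on magnitude.

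By (3.3), $|f(z)|\le2^{\mathrm{poly}}$ when $|z|\le2^d$ and $z$ is at distance at least $2^{-d}$ from $[1,\infty)$. Cauchy's estimates give similar bounds for the first two derivatives of $f$, and hence of $\psi$. We may therefore round arguments and use difference quotients. The claims about computation now follow from (A3).

2. We use the following form of Nevanlinna's representation [18, Chapter II]. Suppose a function is analytic on $\mathbb C\setminus[1,\infty)$, real on $(-\infty,1)$, zero at $0$, and has nonnegative imaginary part in the upper half-plane. Then it has the form (3.3) for a finite measure.

The numbers $1/(1-pz)$ have arguments between $0$ and $-\arg(1-z)$, and moduli at least $1/(1+|z|)$. So $f(z)/z$ has its argument in the same range, and

$$|f(z)/z|\ge\frac{\cos(\frac12\arg(1-z))}{1+|z|}.$$

It follows that $g$ is evaluable, and that the representation applies to both $\log(f(z)/z)$ and $R(z)=1-z/f(z)$. The measure for $g$ has mass $g'(0)=1$. The coefficients of $R$ are nonnegative, as also follows from a theorem of Kaluza [19].

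Finally, $f/z=\sum_{k\ge0}R^k$ and $\log(f/z)=\sum_{k\ge1}R^k/k$, and only $k\le m$ contributes to $[z^m]$. Thus $[z^m]g\ge a_{m+1}/(ma_2)\ge a_{m+1}/m$. ∎

*Proof of Proposition 3.3.* Put $q=1-p$ and

$$\omega_p(u)=\frac{r}{(1-pr)^2}=\frac{u(1+u)}{(1+qu)^2},\qquad t_p(u)=\frac{pr}{1-pr}=\frac{pu}{1+qu}.$$

If $|u/u_0-1|\le\delta$, then every factor $1+au$ with $a\ge0$ has relative distance at most $\delta$ from its value at $u_0$. We take $\delta\le1/100$.

*Item 1.* We have

$$\mu(u)=\int\omega_p(u)\,\nu(dp),\qquad \mu'(u)=\int\frac{1+(2-q)u}{(1+qu)^3}\,\nu(dp).$$

These formulas give the bounds on $(0,\infty)$. They also give $|\mu'(u)/\mu'(u_0)-1|\le1/20$ on the disc $|u/u_0-1|\le\delta$. Compare $\mu$ with its linearization at $u_0$ and apply Rouché's theorem. Each $v$ in the stated disc has exactly one preimage, and it is simple. The preimage therefore depends analytically on $v$, and it is real for real $v$ by symmetry.

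*Item 2.* Direct calculation gives

$$h(u,w)=\int\omega_p(u)\,\chi(t_p(u),w)\,\nu(dp),\tag{A.1}$$

where

$$\chi(t,w)=\frac{w}{1-tw}-\log(1+w)=\frac{tw^2}{1-tw}+\big(w-\log(1+w)\big).$$

Formula (A.1) will provide the analytic extension. For $t\ge0$ and $w\in\mathcal C$, set

$$\Delta(t,w)=\frac{(1+t)|w|^2}{1+t|w|}.$$

We claim that there are absolute constants $k_1,k_2>0$ such that

$$\mathrm{Re}\,\chi(t,w)\le-k_1\Delta(t,w),\qquad |\chi(at,bw)|\le k_2\Delta(t,w)\quad\text{if }|a-1|,|b-1|\le\tfrac1{20}.\tag{A.2}$$

By symmetry, consider the upper half of $\mathcal C$. We use the identity

$$\mathrm{Re}\,\frac{w^2}{1-tw}=\frac{\mathrm{Re}(w^2)-t|w|^2\,\mathrm{Re}\,w}{|1-tw|^2}.\tag{A.3}$$

On the first side, $w=v(1+2i)$ with $0\le v\le1/2$. There (A.3) equals

$$-\frac{3v^2+5tv^3}{|1-tw|^2}\le-\frac{|w|^2}{\sqrt5\,(1+t|w|)}.$$

Since $e^{2v}\le1+2v+3v^2$ in this range,

$$\mathrm{Re}\,\big(w-\log(1+w)\big)=\frac12\log\frac{e^{2v}}{1+2v+5v^2}\le-\frac{v^2}4.$$

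This proves the first inequality of (A.2) on that side.

On the other sides, $\mathrm{Re}\,[w/(1-tw)]\le1/2$. If $\mathrm{Re}\,w\le0$, this real part is nonpositive. If $0<\mathrm{Re}\,w\le1/2$, then $\mathrm{Re}(w^2)\le0$, and (A.3) bounds it by $\mathrm{Re}\,w$. Also $|1+w|^2\ge13/4$, so $\log|1+w|>0.58$. Hence $\mathrm{Re}\,\chi\le-0.08$, while $\Delta\le13$. This completes the first inequality.

For the second, $|\arg w|\ge\pi/3$ on $\mathcal C\setminus\{0\}$, so $|1-tw|\ge(1+t|w|)/2$. Consequently $|1-abtw|\ge(1+t|w|)/3$. Also $|1+w|\ge1$ and $|w|\le4$ on $\mathcal C$, so $|bw-\log(1+bw)|=O(|w|^2)=O(\Delta)$. This proves (A.2).

Now let $(y,u,w)$ be as in item 2. Then $y$, $\omega_p(u)$, $t_p(u)$ and $w$ are their central values multiplied by $1+O(\delta)$. By (A.2) and Cauchy's estimates in $(a,b)$,

$$\mathrm{Re}\,\big[y\,\omega_p(u)\chi(t_p(u),w)\big]\le\big(-k_1+O(\delta)\big)\,y_0\,\omega_p(u_0)\,\Delta(t_p(u_0),w_0),$$

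with absolute implied constants. Choose $\delta$ small enough and integrate over $p$. The assertion about $G$ follows because $\mathcal C$ has fixed length and $|1+w|\ge1$ on it.

*Item 3.* The curve $z=r(1+w)$, $w\in\mathcal C$, avoids $[1,\infty)$ and winds once around $0$. Cauchy's coefficient formula gives $P_n(y)=e^\Lambda G$.

Thus $G=\mathbb P(N=n)$, where $N$ is compound Poisson with jumps of size $m$ at rate $ya_mr^m$. Its mean is $n$. Let $s^2$ be its variance and $k_3$ its third cumulant. For $0<b\le r$,

$$\frac{\sum m^2b^m}{\sum mb^m}\le\frac2{1-b},\qquad\frac{\sum m^3b^m}{\sum m^2b^m}\le\frac3{1-b}.$$

Mixing over $b=pr$ gives $s^2\le2(1+u)n$ and $k_3\le3(1+u)s^2$. We show that

$$\mathbb P(n-t<N\le n)\ge\frac1{4n}.\tag{A.4}$$

Suppose first that $s\ge t_0:=30(1+u)$. The Berry–Esseen inequality for Poisson random sums [20] says that the distribution function of $(N-n)/s$ is uniformly within $k_3/s^3$ of the standard normal one. The normal mass of $(-x,0]$ is at least $x/3$ for $0\le x\le1$. Therefore

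$$\mathbb P(n-t_0<N\le n)\ge\frac{10(1+u)-6(1+u)}{s}\ge\frac4{\sqrt{2n}},$$

which implies (A.4).

Suppose next that $s<t_0$. Markov's inequality gives $\mathbb P(N\le n)\ge1/(2n)$. The jumps are nonnegative, so $\mathbb Ee^{-x(N-n)}\le e^{x^2s^2/2}$ for $x\ge0$. Hence $\mathbb P(N\le n-t)\le e^{-t^2/(2s^2)}\le1/(4n)$, and (A.4) holds again.

Finally $a_m\ge\varepsilon$, and differentiating the generating function of $N$ gives

$$nG=y\sum_{m=1}^nma_mr^m\,\mathbb P(N=n-m)\ge y\varepsilon r^t\,\mathbb P(n-t<N<n).$$

Combining this with (A.4) proves the lower bound. ∎

*Proof of Proposition 3.4.* Fix $d$. Since $P_0=1$, we may restrict $I$ so that $1\le n(\xi)\le\bar n$, for an integer $\bar n\le2^{\mathrm{poly}(L)}$. Since $0\le yP_n'(y)/P_n(y)\le n$, we may replace $b$ by a rational approximation and absorb it into $y(\xi)$.

*Step 1: adding an atom.* Add to $\nu$ an atom at $1$ of rational mass $\varepsilon=2^{-\mathrm{poly}}\le2^{-d-2}a_{\bar n}/\bar n$. For $m\le\bar n$, this multiplies $a_m$ by a factor between $1$ and $1+2^{-d-2}/\bar n$. Now $P_n(y)$ is a polynomial of degree at most $n$ in $a_1,\dots,a_n$, with nonnegative coefficients. So $\log P_n(y)$ changes by at most $2^{-d-2}$. We work with the new measure, to which Proposition 3.3 applies.

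Put $v(\xi)=n(\xi)/y(\xi)$ and $u(\xi)=\mu^{-1}(v(\xi))$. On $I$, the quantities $y$, $v$ and $u$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Moreover,

$$(1+u)\log(1/r)\le1+\log(1+1/u).$$

Proposition 3.3(3) therefore shows that, wherever $n(\xi)$ is an integer,

$$\log P_{n(\xi)}(y(\xi))=\Lambda(y(\xi),u(\xi))+\log G(y(\xi),u(\xi)),\qquad G(y(\xi),u(\xi))\ge2^{-\mathrm{poly}}.\tag{A.5}$$

*Step 2: analyticity on polynomially many pieces.* Let $\eta>0$ be a small absolute rational constant and $u_i=(1+\eta)^i$, $i\in\mathbb Z$. Choose rationals $v_i\in(\mu(u_i),\mu(u_{i+1}))$. Only polynomially many $i$ are relevant, and the $v_i$ can be found in polynomial time because $\mu'\ge\varepsilon$.

Cut $I$ where $v(\xi)=v_i$ and where $y(\xi)=(1+\eta)^i$, making no cuts for a constant function. Each cut solves a rational linear equation.

Consider one piece $I'$, with midpoint $\xi_0$ and an endpoint $\xi_1$. For some $i$ we have $v(I')\subset[\mu(u_i),\mu(u_{i+2})]$, an interval of length $O(\eta)u_i\mu'(u_i)$. For complex $\xi$ with $|\xi-\xi_0|\le2|I'|$, we have $|y(\xi)/y(\xi_0)-1|\le4\eta$. Since $v$ is a ratio of affine functions,

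$$|v(\xi)-v(\xi_0)|=\frac{|\xi-\xi_0|}{|\xi_1-\xi_0|}\,\frac{y(\xi_1)}{|y(\xi)|}\,|v(\xi_1)-v(\xi_0)|\le5\,|v(\xi_1)-v(\xi_0)|.$$

For $\eta$ small enough, items 1 and 2 of Proposition 3.3 apply throughout this disc, with centers $u_i$ and $y(\xi_0)$. So $G(y(\xi),u(\xi))$ is analytic and bounded there. The function $\Lambda(y(\xi),u(\xi))$ is analytic and bounded by $2^{\mathrm{poly}}$ there, since $f(r)=\int u(1+qu)^{-1}\nu(dp)$ and $\mathrm{Re}\,u>0$.

*Step 3: evaluation.* At a rational $\xi$, approximate $u(\xi)$ by bisection, using $\mu'\ge\varepsilon$. By Cauchy's estimates, $\Lambda$ and $G$ have $u$-derivatives at most $2^{\mathrm{poly}}$. So polynomially many digits of $u(\xi)$ suffice. Then $\Lambda$ is evaluated directly.

For $G$ to $k$ digits, discard the part of $\mathcal C$ within distance of order $2^{-k}$ of the origin. The integrand is bounded by $1$, so the error is of the same order. Cut the remainder into $O(k)$ segments, each of length less than $\delta/2$ times its distance from $0$. By Proposition 3.3(2), Lemma A.1(1) applies to the integrand on each segment. Integrate the resulting polynomials exactly.

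By Steps 2 and 3 and Lemma A.1(1), the functions $\Lambda$ and $G$ in (A.5) are tame, with $\mathrm{poly}(L+d)$ in place of $L$. Both are real on $I$, by the symmetry of $\mathcal C$. Lemma A.1(2) and (A.5) now give the required approximation. The assertion about $A$ follows from (3.4) and Proposition 3.2(2). ∎

*Proof of Theorem 3.1.* Form $a_{0,m}$ from $(\tau_0,\kappa)$, and put $\beta_0=\kappa/(\kappa+\zeta_0)$. By (3.1), the total $\tilde X=\sum_jX_j$ has weights $\beta_0^xa_{0,x}=\beta_0^xA_0(x,1)$. The $a_{0,x}$ are nonincreasing, so $\mathbb E\tilde X\le1/(1-\beta_0)\le2^{\mathrm{poly}(L)}$. Each evaluation of $\kappa$ costs a factor $J$. Proposition 3.4 and Lemma A.2 therefore draw $\tilde X$ at cost $J$.

From now on replace $L$ by $L+\lceil\log_2\tilde X\rceil$. Each fixed moment of this quantity is at most $\mathrm{poly}(L)$.

Given $\tilde X$, the vector $(X_j)$ is multinomial with probabilities proportional to $\psi_j(\gamma_j)$. Draw it by repeatedly halving the set of groups. A binomial draw for a set of $J'$ groups costs $J'$, since $\log\Gamma$ is tame. There are at most $L$ levels of halving.

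Finally, given $X_j=x\ge1$, the count $N_j$ has weights $\beta_j^mA_j(m,x)$ for $m\ge x$, and mean at most $x/(1-\beta_j)$. It is drawn at cost $1$ by the same two results. ∎

### A.3. Results in Section 4

The next lemma treats both the global rate and the OTU rates.

**Lemma A.3.** *Let $\tau$ be admissible and $1\le T\le2^L$. Let $\kappa\in[2^{-\mathrm{poly}(L)},2^{\mathrm{poly}(L)}]$ be computable to $d$ digits in time $T\,\mathrm{poly}$. Let $Q(\lambda)=\sum_{x=1}^nq_x\lambda^x$ be nonzero, with $q_x\ge0$ and $n\le2^L$. Suppose that:*

- *for each $d$, $\log Q$ is $T$-tame on $[2^{-d},2^d]$, with $L+d$ in place of $L$;*
- *either $q_1$ is known to be zero, or $\log q_1$ can be computed in polynomial time.*

*Put $W(\lambda)=Q(\lambda)e^{-\kappa\lambda}\tau(\lambda)$ and $Z=\int_0^\infty W$. Then the law with density $W/Z$ is $T$-accessible, and $\log Z$ can be computed within $2^{-d}$ in time $T\,\mathrm{poly}$.*

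*Proof.* Since $\tau$ is nonincreasing, $(\log W)'\le n/\lambda-\kappa\le-\kappa/2$ for $\lambda\ge2n/\kappa$. Hence the mass of $W$ beyond a rational $b\ge2(n+d)/\kappa$ is at most $e^{-d}Z$. We can take $1\le b\le2^{\mathrm{poly}}$.

Put $\lambda_0=1/(1+\kappa+\zeta)$. For $a\le\lambda_0$ and $x\ge2$,

$$\int_0^a\lambda^xe^{-\kappa\lambda}\tau(\lambda)\,d\lambda\le a^{x-1}\psi^{(1)}(\kappa),\qquad \psi^{(x)}(\kappa)\ge\lambda_0^{x+1}e^{-2}4^{-L}.$$

The second bound comes from integrating over $[\lambda_0,2\lambda_0]$. The first integral is therefore at most $a\,2^{\mathrm{poly}(L)}\psi^{(x)}(\kappa)$, uniformly in $x$. Also $Z=\sum_xq_x\psi^{(x)}(\kappa)$. So for a suitable $a=2^{-\mathrm{poly}}$,

$$\int_0^aW=q_1\Big(\psi^{(1)}(\kappa)-\int_a^b\lambda e^{-\kappa\lambda}\tau(\lambda)\,d\lambda\Big)+O(2^{-d}Z).\tag{A.6}$$

Next, $\rho$ is analytic in the right half-plane, with $|\rho(z)|\le\rho(\mathrm{Re}\,z)$. It is nonincreasing on $(0,\infty)$, and $\psi(1)\ge\rho(s)s^2/(4e)$ for $s\le1/(1+\zeta)$. Apply items 1 and 2 of Lemma A.1 on intervals $[s,5s/4]$, using (A2). This shows that $\log\rho$ is tame on $[a,b]$, so $\log W$ is $T$-tame there.

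Lemma A.1(4) now evaluates the integral of $W$ over subintervals of $[a,b]$, and the integral on the right of (A.6), with small relative error. Since $q_1\psi^{(1)}(\kappa)\le Z$, all errors are $O(2^{-d}Z)$. This gives $\log Z$. Moving the mass of $(0,a)$ to $0$, with $a\le2^{-d}$, gives the required approximation of the distribution function. ∎

*Proof of Theorem 4.1.*

*Step 1: the global rate and the likelihood.* For the polynomial $Q$ in (4.1), $\log Q$ is $J$-tame by Proposition 3.4 and Lemma A.1(3). Its constant coefficient is zero. Its linear coefficient is $c_jA_j(n_j,1)$ if $j$ is the only group with a positive count, and is zero if several counts are positive. Lemma A.3 applies with $T=J$.

By (4.1), this proves the statement about $\log\mathbb P(\mathbf N=\mathbf n)$. By Lemma A.2, it also draws $H$ exactly at cost $J$, from a uniform variable $U_0$. The tail bound in Lemma A.3 shows that every fixed moment of $\log(2+H)$ is at most $\mathrm{poly}(L)$.

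*Step 2: one group, at a rational global rate.* Drop the index $j$, and let $\lambda>0$ be rational of size poly. If $n\ge1$, the log weights of $X$ in (4.2) are tame by Proposition 3.4. So its distribution function can be computed to $d$ digits in polynomial time.

For the local rate, note that

$$\mathbb E[S\mid C=m]=\frac{(m+1)a_{m+1}}{(\gamma+\zeta)a_m}\le\frac{2m}\gamma,\qquad\text{so}\qquad \mathbb E\tilde\sigma\le\lambda\psi^{(1)}(\gamma)+\frac{2n}\gamma.\tag{A.7}$$

Let $B=2^{\mathrm{poly}}$ be an integer bounding this mean. Put $\varepsilon=2^{-d-4}$ and $\gamma^*=B/\varepsilon^3$. Given $\tilde\sigma$, let $N^*$ be $\mathrm{Poisson}(\gamma^*\tilde\sigma)$. The inequalities of Chebyshev and Markov give

$$\mathbb P(|N^*/\gamma^*-\tilde\sigma|>\varepsilon)\le\varepsilon,\qquad\mathbb P(N^*>\gamma^*B/\varepsilon)\le\varepsilon.$$

By (3.2),

$$\mathbb E\big[\sigma(\lambda)^ke^{-\gamma\sigma(\lambda)}\big]=k!\,(\gamma+\zeta)^{-k}e^{-\lambda\psi(\gamma)}P_k(c\lambda).$$

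Use this identity at $\gamma+\gamma^*$, with corresponding quantities $c^*$ and $P^*$. Proposition 3.1(3) gives

$$\mathbb P(N^*=m)\propto\frac{(n+m)!}{m!}\Big(\frac{\gamma^*}{\gamma+\gamma^*+\zeta}\Big)^mP^*_{n+m}(c^*\lambda).$$

By Proposition 3.4, these log weights are tame on $0\le m\le\gamma^*B/\varepsilon$. The distribution function of the truncated $N^*/\gamma^*$ is therefore computable, and it approximates that of $\tilde\sigma$ as accessibility requires. The case $n=0$ covers $\hat\sigma$.

*Step 3: rounding the global rate.* Condition on $U_0$, and increase $L$ by an integer of order $\log(2+H)$. For $\eta=2^{-\mathrm{poly}}$, compute a rational $\lambda$ with $|\lambda-\max(H,\eta)|\le\eta^2$. For $n\ge1$ we compare the laws of $X$ at the rates $H$ and $\lambda$.

If $H\ge\eta$, the weights in (4.2) change by factors between $(1-\eta)^n$ and $(1+\eta)^n$. The total variation distance is then $O(n\eta)$.

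If $H<\eta$, both rates are at most $2\eta$. Since $a_m\le1$, we have $A(n,x)\le\binom{n-1}{x-1}\le n^{x-1}$. Taking $2nc\eta\le1$, both laws give the event $\{X\ge2\}$ probability at most $2nc\eta/a_n$.

In either case the distance is at most $2^{\mathrm{poly}(L)}\eta$. Given $X$, the law of $\sum_kS_k$ does not depend on the global rate. The two versions of $\hat\sigma$ can be taken from one subordinator, and then differ in mean absolute value by at most $2\eta\psi^{(1)}(\gamma)$.

Hence, for small enough $\eta=2^{-\mathrm{poly}}$, the two versions of each of $X$, $\hat\sigma$ and $\tilde\sigma$ can be coupled to agree within $2^{-d-2}$, except with probability $2^{-d-2}$. By Step 2, their conditional laws at the exact value $H$ are $1$-accessible, given access to the digits of $H$. The tail condition follows from (A.7).

*Step 4: items 1 and 2.* Given $H$, the $\tilde\sigma_j$ are independent, and so are all the $X_j$ and $\hat\sigma_j$. For the item in question, draw each variable by Lemma A.2 with its own uniform. The joint law is exact. Apart from computing digits of $H$, the expected time is $J\,\mathrm{poly}$.

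Compute the $i$-digit approximation of $H$ only when it is first requested, and store it for all groups. It is a function of $U_0$, so the conditional use of Lemma A.2 is valid. By that lemma, its cost $D_i$ satisfies $(\mathbb ED_i^2)^{1/2}\le J\,\mathrm{poly}(L+i)$.

Let $K$ be the largest precision requested. It is bounded by a polynomial in $L$, $d$, $\log(2+H)$ and the largest stage reached in the at most $2J$ conditional draws. That stage exceeds $i$ with probability at most $14J\,2^{-i}$. So every fixed moment of $K$ is at most poly. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb E\sum_{i\le K}D_i\le\sum_{i\ge1}J\,\mathrm{poly}(L+i)\,\mathbb P(K\ge i)^{1/2}\le J\,\mathrm{poly}(L+d).$$

*Step 5: item 3.* Start from item 2. To split a total $n$ into $x\ge2$ OTU counts, put $x_1=\lfloor x/2\rfloor$ and $x_2=x-x_1$. By (4.2), the sum $m$ of the first $x_1$ counts has weights

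$$A(m,x_1)\,A(n-m,x_2),\qquad x_1\le m\le n-x_2.$$

These log weights are tame, so $m$ is drawn exactly at cost $1$. Given $m$, the two halves are independent and have laws of the same form. A group with $X_j\ge1$ needs $X_j-1$ such splits.

Finally, each $S_{j,k}$ is drawn at cost $1$ by Lemmas A.2 and A.3, with $\tau=\tau_j$, $\kappa=\gamma_j$ and $Q(s)=s^{C_{j,k}}$. These cost bounds are uniform in the earlier draws, and summing them proves item 3. ∎

### A.4. The result in Section 5

*Proof of Proposition 5.1.* We reduce from Exact Cover, which is NP-complete, using the familiar encoding of sets by digits [21]. Let $E_1,\dots,E_m$ be distinct nonempty proper subsets of $[\ell]$. We may assume that $\ell$ is large. Put

$$w(E)=\sum_{k\in E}\big((\ell+1)^\ell+(\ell+1)^{k-1}\big),\qquad W=w([\ell]).$$

Consider a list of the sets, with repetitions allowed, whose weights sum to $W$. Since $W<(\ell+1)^{\ell+1}$, its total cardinality is at most $\ell$. There are then no carries in base $\ell+1$, so the list is an exact cover. Conversely, every exact cover has weight $W$.

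Set $n=W^3$, $\varepsilon=n^{-3\ell}$ and

$$\tau_1=\sum_{i=1}^m\mathbf 1_{[W^2w(E_i),\,W^2w(E_i)+1]}+\varepsilon\,\mathbf 1_{[n,\,n+1]}.$$

This input has polynomial size. Label the intervals by $w(E_1),\dots,w(E_m)$ and $W$. For $\kappa=\psi_1(1)$ we have $m+\varepsilon\le\kappa+1/2$ and $1+\kappa\le W$.

By (3.1), the posterior weight of $X_1=x$ is

$$\frac1{x(1+\kappa)^x}\int\pi(s_1,\dots,s_x)\prod_{k=1}^x\tau_1(s_k)\,ds_k,$$

where $\pi(s_1,\dots,s_x)$ is the probability that independent $\mathrm{Poisson}(s_k)$ variables are all positive and sum to $n$. Expand each $\tau_1$ into its intervals. The resulting lists are of three kinds.

*Lists whose labels do not sum to $W$.* Here $s=\sum_ks_k$ satisfies $|s-n|\ge W^2/2$. The Chernoff bound gives $\pi\le e^{-(\sqrt s-\sqrt n)^2}\le e^{-W/32}$. These lists contribute in total at most

$$e^{-W/32}\sum_{x\ge1}\Big(\frac{m+\varepsilon}{1+\kappa}\Big)^x\le2We^{-W/32}.$$

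*The last interval alone.* For an integer $k\ge1$ and $s\in[k,k+1]$, Stirling's formula gives $e^{-s}s^k/k!\ge1/(8k)$. So this list, which has $x=1$, contributes between $\varepsilon/(8nW)$ and $\varepsilon$.

*Exact covers.* These have $2\le x\le\ell$. By the same estimate, each contributes at least $\ell^{-1}(8nW)^{-\ell}\ge n^{-2\ell}$.

Since $\log(1/\varepsilon)=O(\log^2W)$, the first kind is negligible compared with the second. As $\ell\to\infty$, the posterior probability of $\{X_1\ge2\}$ therefore tends to $1$ if an exact cover exists, and to $0$ otherwise.

Given $X_1=x$, the variable $(1+\kappa)H$ is $\mathrm{Gamma}(x,1)$. It exceeds $1$ with probability $1/e$ if $x=1$, and at least $2/e$ if $x\ge2$. Compare the output of the supposed algorithm with an accurate rational approximation of $1/(1+\kappa)$. For large $\ell$, the output is larger with probability above $0.62$ if an exact cover exists, and below $0.48$ otherwise. Repeating the test, and cutting off excessively long runs, decides Exact Cover with bounded error in polynomial time. ∎
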